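# Matrix–vector complexity of preconditioning in unknown matrix algebras

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $\mathscr F$ be an arbitrary family of at most $e^q$ positive definite matrices of order $n$, and let $P\preceq A\preceq\kappa P$ for an unknown $P\in\mathscr F$. We give a randomized secant-type method which finds a preconditioner for $A$ with condition number $(1+O(\varepsilon))\kappa$. It uses $\sqrt{\kappa q}$ products with $A$, up to powers of $1/\varepsilon$ and of the logarithms of $n$, $\kappa$ and the spectral range. The preconditioner lies in the algebra generated by $\mathscr F$. Among methods with this property, the worst-case bound is optimal up to the same factors.

As an application, suppose that the Hessians of a function are within a fixed factor of one polynomially conditioned matrix, diagonalized by an *unknown* product of $O(n\log n)$ plane rotations. Then $\sqrt n$ gradients and Hessian–vector products, up to logarithms, suffice for minimization. If the factor is large enough, every method needs that many. Only evaluations are counted: arithmetic is exact and may be expensive.

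KEY WORDS: unconstrained minimization; matrix algebras; secant conditions; preconditioning; query complexity

## 1. INTRODUCTION

This paper concerns the information needed to find a good structured approximation of a Hessian when the structure is not known in advance. Let $\mathscr F$ be a family of real positive definite (p.d.) $n\times n$ matrices. Let $A$ be a p.d. matrix, accessible only through pairs $(\mathbf s,\mathbf y=A\mathbf s)$, such that

$$P_*\preceq A\preceq\kappa P_*\quad\text{for some unknown }P_*\in\mathscr F \tag{1}$$

We ask how many pairs are needed to construct a p.d. matrix $B$ for which

$$\operatorname{cond}(B,A)=\lambda_{\max}(B^{-1}A)/\lambda_{\min}(B^{-1}A)$$

is at most about $\kappa$.

The $\mathscr L$QN methods of Reference [1] work in a fixed algebra $\operatorname{sd}U=\{Ud(\mathbf z)U^{\mathrm T}\}$, where $U$ is a fast transform and $d(\mathbf z)$ is diagonal. Di Fiore, Fanelli and Zellini [2] let the algebra change at each iteration, in order to fit the Hessian better. They accept an algebra if it contains a p.d. solution of the latest secant equation, and they show that two Householder matrices always produce one. Further adaptive rules are studied in Reference [3].

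Since one secant equation can always be met, it says little about the fit. This leaves open the question behind the adaptive idea. If *some* low-complexity algebra fits the Hessian, can a method do as well as that algebra with far fewer than the $n$ products which reveal $A$?

We show that it can, by using the following acceptance rule for a matrix $P\in\mathscr F$:

- $\mathbf s^{\mathrm T}P\mathbf s\leqslant\mathbf s^{\mathrm T}\mathbf y$ and $\mathbf y^{\mathrm T}P^{-1}\mathbf y\leqslant\kappa\,\mathbf s^{\mathrm T}\mathbf y$ for every pair $(\mathbf s,\mathbf y)$ in the current batch.

The matrix $P_*$ always satisfies •. For $\kappa=1$ the two inequalities add up to $(P\mathbf s-\mathbf y)^{\mathrm T}P^{-1}(P\mathbf s-\mathbf y)\leqslant0$, so • reduces to the secant equation. Our method draws about $\sqrt q$ pairs, where $q$ is the logarithm of the size of $\mathscr F$, or of a net of $\mathscr F$. It then moves the current approximation towards *any* matrix satisfying •. The results are as follows.

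1. For every family, $\widetilde O(\sqrt{\kappa q})$ products give a preconditioner with condition number $(1+O(\varepsilon))\kappa$, in the algebra generated by $\mathscr F$ (Theorem 4.1). No convexity or algebraic structure is required of $\mathscr F$.
2. For some families, $\Omega(\sqrt{\kappa q})$ products are needed to find such a matrix in that algebra, even if a constant factor may be lost (Theorem 6.1).
3. Let $\mathscr F$ consist of the polynomially conditioned matrices in all algebras whose transform is a product of $g$ rotations, $n\leqslant g\leqslant n^2$. For a sufficiently large fixed $\kappa$, minimization to a small fixed accuracy takes $\widetilde\Theta(\sqrt g)$ gradients and Hessian–vector products in the worst case. Here the lower bound holds for all methods (Corollary 5.2 and Theorem 6.2).

Two earlier results are closest to ours. Jambulapati *et al.* [4, Theorem 7] find a near-optimal non-negative combination of given matrices. For a finite family, their bound is $\kappa^2$ products times a polynomial in $q$ and in logarithms. For diagonal matrices they obtain $\widetilde O(\kappa^{3/2})$, and they ask whether the exponent can be reduced to $1/2$. Our bound has exponent $1/2$ in both $\kappa$ and $q$. The second exponent is essential for unknown algebras, where $q\geqslant n$. Amsel *et al.* [5] obtain $\widetilde O(\sqrt q)$ products for constant-factor approximation from a finite family in the Frobenius norm. That norm does not control the relative error in the small eigenvalues, as preconditioning requires.

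Special families are treated in References [6–9]. Our worst-case bound need not improve on results for a special family, such as the diagonal one. The need for $\sqrt\kappa$ products in solving unstructured systems is proved in References [10, 11].

The upper bound combines ideas from boosting [12], Occam's razor [13], geodesic Frank–Wolfe steps [14], spectral potentials [4] and the Hutch++ trace estimator [15]. Geodesic convexity is used for preconditioning in Reference [9]. The lower bounds build on the Wishart argument of Reference [16].

Section 2 fixes the model and Section 3 defines the method. Section 4 contains its analysis. In Section 5 we derive preconditioners which are cheaper to apply, and we return to minimization. The lower bounds are in Section 6.

## 2. FAMILIES OF PRECONDITIONERS

A method knows $\mathscr F$, $\kappa$ and a number $\Lambda$ such that

$$I\preceq P\preceq\Lambda I\quad\forall P\in\mathscr F \tag{2}$$

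It may be adaptive and randomized, and it works in exact arithmetic. Its cost is the largest number of products with $A$ that it performs.

Fix $0<\varepsilon\leqslant1/10$ and $0<\delta<1$, and set $\ell=\log(n\kappa\Lambda/(\varepsilon\delta))$. A tilde hides powers of $\ell$ and $1/\varepsilon$. The letters $C,c$ denote positive absolute constants.

Call $\mathscr N\subseteq\mathscr F$ a *net* if, for every $P\in\mathscr F$, some $P'\in\mathscr N$ satisfies

$$e^{-\varepsilon/4}P'\preceq P\preceq e^{\varepsilon/4}P' \tag{3}$$

By (2), the inequality $\|P-P'\|\leqslant\varepsilon/4$ in the spectral norm implies (3). From now on, $q\geqslant1$ is a known number such that some net has at most $e^q$ elements. A finite family is its own net. Two infinite families are of particular interest.

*Linear spaces.* Let $\mathscr F$ consist of the matrices satisfying (2) in a space of dimension $d$. Examples are a sparsity pattern, the symmetric Toeplitz matrices, and a sum of several algebras. A volume argument gives $q=O(d\ell)$.

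*Unknown fast algebras.* For $n\leqslant g\leqslant n^2$, set

$$\mathscr F_g=\{Ud(\mathbf z)U^{\mathrm T}:\ \mathbf z\in[1,\Lambda]^n,\ U\text{ a product of at most }g\text{ Givens rotations}\} \tag{4}$$

Both the planes and the angles of the rotations are arbitrary. Column signs of $U$ do not affect $\operatorname{sd}U$. Thus $g=4n$ covers all the Householder algebras of Reference [2], and $g=O(n\log n)$ covers the Hartley algebra when $n$ is a power of two.

There are at most $n^{2g}$ choices of planes. Rounding the angles to within $\varepsilon/(16g\Lambda)$, and $\mathbf z$ to within $\varepsilon/8$, changes the matrix by at most $\varepsilon/4$. Hence $q=O(g\ell)$ for $\mathscr F_g$.

## 3. RELAXED SECANT METHODS

Set

$$\alpha=(1-\varepsilon)^2,\qquad\beta=\kappa/\alpha,\qquad R=1+\log\Lambda$$

The aim is to bring the spectrum of $M=B^{-1/2}AB^{-1/2}$ into $[\alpha,\beta]$. To treat the two ends together, write

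$$M^-=M,\qquad M^+=\kappa M^{-1}$$

and likewise $\lambda^-=\lambda$, $\lambda^+=\kappa/\lambda$ for scalars. We then need $M^\pm\succeq\alpha I$.

The remaining parameters are

$$p=2\Big\lceil\frac C\varepsilon\log\frac{nR\kappa}{\varepsilon}\Big\rceil,\qquad\tau=\frac{\varepsilon}{192npR^2},\qquad\eta=\frac{\varepsilon}{24pR^2}$$

$$K=\Big\lceil\frac{16R}{\eta\varepsilon}\log(4pnR)\Big\rceil,\qquad u=\log\frac{2K}\delta,\qquad m=\Big\lceil C\Big(\frac R\varepsilon\sqrt{q+u}+u\Big)\Big\rceil$$

We take $C$ large enough that

$$(1-\varepsilon)^{p-1}\leqslant\sigma:=\tau/(8\beta) \tag{5}$$

Eigenvalues below $\alpha$ are detected by the function

$$h(\lambda)=\frac1{1+(\lambda/\alpha)^p}$$

which we apply through polynomial filters.

**Lemma 3.1**
There are real polynomials $\chi_-,\chi_+$ of degree $O(p\sqrt\kappa\log(p\kappa/\tau))$, with $\chi_+(0)=0$, such that for $0<\lambda\leqslant\beta$

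$$|\chi_\pm(\lambda)^2-h(\lambda^\pm)|\leqslant\tau,\qquad\chi_\pm(\lambda)^2(\lambda^\pm-1+\varepsilon)\leqslant\tau \tag{6}$$

*Proof*
Put $\lambda=\beta x^2$, $\mu=\sqrt{\beta/\alpha}$ and $\phi(w)=(1+w^{2p})^{-1/2}$. Then

$$h(\lambda^-)=\phi(\mu x)^2,\qquad h(\lambda^+)=x^{2p}\phi(x)^2$$

Consider the strip $|\operatorname{Im}w|\leqslant1/(8p)$. If $|w|\leqslant1/2$, then $|w^{2p}|\leqslant1/4$. Otherwise $w$ makes an angle at most $\pi/(8p)$ with the real axis, so $\operatorname{Re}w^{2p}\geqslant0$. Hence $\phi$ is analytic and bounded by 2 in the strip.

It follows that $\phi(\mu x)$ and $\phi(x)$ are analytic and bounded by 2 in the Bernstein ellipse of parameter $\rho=1+1/(8p\mu)$. Their Chebyshev truncations of degree $d$ are even, and have error at most $4\rho^{-d}/(\rho-1)$ on $[-1,1]$ [17, Theorem 8.2]. Choose $d$ so that this error is at most $\sigma$. Let $\chi_-$ be the first truncation, and let $\chi_+$ be $x^p$ times the second. As $p$ is even, both are polynomials in $\lambda$ of the stated degree.

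The first expression in (6) is at most $3\sigma$. The second is positive only if $\lambda^\pm>1-\varepsilon$. In the minus case, (5) then gives $h(\lambda)\leqslant\sigma$, so $\chi_-^2\lambda\leqslant4\sigma\beta\leqslant\tau$. In the plus case, $\lambda^+=\alpha/x^2$ and $x^2<1-\varepsilon$, so $\chi_+^2\lambda^+\leqslant4x^{2p-2}\leqslant4\sigma$. □

For a symmetric matrix $X$, a *sample of $X$* is constructed as in Reference [15]. Draw an $n\times2m$ standard Gaussian matrix $\Omega$, and let $\Pi$ be the orthogonal projector onto the range of $X\Omega$. Let the vectors $\boldsymbol\zeta_i$ consist of an orthonormal basis of that range, together with

$$m^{-1/2}(I-\Pi)\boldsymbol\xi_j,\qquad j=1,\dots,m$$

where the $\boldsymbol\xi_j$ have independent random entries $\pm1$. The sample is the list $\mathbf v_i=X\boldsymbol\zeta_i$. It costs at most $5m$ products with $X$, and

$$\sum_i\|\boldsymbol\zeta_i\|^2\leqslant2n \tag{7}$$

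**Algorithm 1.** Set $B_0=\Lambda I$. For $k=0,\dots,K-1$:

1. With $M_k=B_k^{-1/2}AB_k^{-1/2}$, draw fresh samples $\mathbf v_i^\pm$ of $\chi_\pm(M_k)$.
2. Form the batch of pairs $(\mathbf s,A\mathbf s)$, for $\mathbf s=B_k^{-1/2}\mathbf v_i^-$ and $\mathbf s=B_k^{-1/2}M_k^{-1}\mathbf v_i^+$.
3. Choose any $P_k\in\mathscr F$ satisfying •.
4. Take the weighted geometric mean

$$B_{k+1}=B_k^{1/2}\big(B_k^{-1/2}P_kB_k^{-1/2}\big)^\eta B_k^{1/2} \tag{8}$$

Since $\chi_+(0)=0$, step 2 needs only polynomials in $M_k$. Step 3 is feasible by (1) and uses no product with $A$. For a linear space it is a semidefinite feasibility problem. For $\mathscr F_g$ it is non-convex, and we claim no polynomial bound on its arithmetic cost.

## 4. CONVERGENCE AND COMPLEXITY

An accepted matrix $P_k$ need not be a good preconditioner. Nevertheless, every sequence of accepted matrices leads to one.

**Theorem 4.1**
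Assume (1) and (2). With probability at least $1-\delta$, however the $P_k$ are chosen at step 3,

$$\alpha B_K\preceq A\preceq\beta B_K \tag{9}$$

In particular, $\operatorname{cond}(B_K,A)\leqslant(1-\varepsilon)^{-4}\kappa$. Algorithm 1 performs $K=O(\varepsilon^{-3}\ell^5)$ iterations and

$$O(\varepsilon^{-5}\ell^9\sqrt{\kappa q})$$

products with $A$. The matrix $B_K$ belongs to every matrix algebra containing $I$ and $\mathscr F$.

The proof rests on two lemmas. The first shows that about $\sqrt q$ vectors suffice to test $e^q$ matrices.

**Lemma 4.2**
Fix a symmetric matrix $X$ and a set $\mathscr Z$ of at most $e^q$ symmetric matrices of norm at most $R$. Put $G=X^2$. With probability at least $1-e^{-u}$, a sample of $X$ satisfies

$$\Big|\sum_i\mathbf v_i^{\mathrm T}Z\mathbf v_i-\operatorname{tr}(GZ)\Big|\leqslant\frac\varepsilon4\operatorname{tr}G\qquad\forall Z\in\mathscr Z \tag{10}$$

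*Proof*
The range-finder estimate of Reference [18, Section 10.3], with target rank and oversampling both equal to $m$, states that

$$\|(I-\Pi)X\|\leqslant C\big(\sigma_{m+1}(X)+m^{-1/2}\|X\|_F\big)$$

except with probability $6e^{-m}$. (If $2m\geqslant n$, the left side vanishes almost surely.) Since $\sigma_{m+1}(X)^2\leqslant\operatorname{tr}G/m$, we may fix $\Omega$ with

$$\|(I-\Pi)X\|^2\leqslant C\operatorname{tr}G/m$$

For $Z\in\mathscr Z$, set $Q=(I-\Pi)XZX(I-\Pi)$. Then

$$\|Q\|\leqslant CR\operatorname{tr}G/m,\qquad\|Q\|_F\leqslant CR\operatorname{tr}G/\sqrt m$$

The basis vectors contribute exactly $\operatorname{tr}(\Pi XZX)$ to the sum in (10). So the difference in (10) equals

$$\frac1m\sum_j\boldsymbol\xi_j^{\mathrm T}Q\boldsymbol\xi_j-\operatorname{tr}Q$$

For a random sign vector $\boldsymbol\xi$, the Hanson–Wright inequality [19] is

$$\mathbb P(|\boldsymbol\xi^{\mathrm T}S\boldsymbol\xi-\operatorname{tr}S|>t)\leqslant2\exp\big(-c\min\{t^2/\|S\|_F^2,\ t/\|S\|\}\big)$$

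Apply it to $S=I_m\otimes Q/m$. The failure probability for one $Z$ is at most $2\exp(-c\varepsilon^2m^2/R^2)$. A union bound and the choice of $m$ complete the proof. □

Progress is measured by

$$F(M)=\operatorname{tr}\psi(M),\qquad\psi(\lambda)=\frac1p\log\big(1+(\alpha/\lambda)^p\big)$$

The function $\psi$ is positive and decreasing, $-\lambda\psi'(\lambda)=h(\lambda)$, and $\psi(\alpha)=(\log2)/p$. Thus

$$F(M)\leqslant1/(2p)\ \Rightarrow\ M\succeq\alpha I \tag{11}$$

Moreover,

$$\psi(\lambda)\leqslant R\quad\text{and}\quad\psi(\lambda)\leqslant2Rh(\lambda)\qquad\text{for }\lambda\geqslant1/\Lambda \tag{12}$$

Indeed, $\psi\leqslant(\alpha/\lambda)^p/p\leqslant2h/p$ for $\lambda\geqslant\alpha$. For $1/\Lambda\leqslant\lambda<\alpha$, we have $\psi\leqslant R$ and $h\geqslant1/2$.

**Lemma 4.3**
Let $M$ be p.d., let $Z$ be symmetric with $\|Z\|\leqslant R$, and put $M(t)=e^{-tZ/2}Me^{-tZ/2}$. Then

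$$F(M(\eta))\leqslant F(M)+\eta\operatorname{tr}(Zh(M))+\frac{\eta\varepsilon}8\operatorname{tr}h(M)$$

*Proof*
Since $M'(t)=-(ZM(t)+M(t)Z)/2$, the derivative of $F(M(t))$ is $\operatorname{tr}(Zh(M(t)))$. In an eigenbasis of $M(t)$, the Daleckii–Krein formula [20, Section V.3] gives

$$\frac{\mathrm d^2}{\mathrm dt^2}F(M(t))=\sum_{i,j}Z_{ij}^2\,\frac{\lambda_i+\lambda_j}2\,\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_j-\lambda_i}$$

where the quotient is read as $-h'(\lambda_i)$ if $\lambda_i=\lambda_j$.

The function $\lambda^ph(\lambda)$ is increasing. Hence, for $a<b$,

$$h(a)-h(b)\leqslant h(a)\big(1-(a/b)^p\big)\leqslant p\,h(a)(b-a)/b$$

So the coefficient of $Z_{ij}^2$ is at most $p(h(\lambda_i)+h(\lambda_j))$, and the second derivative is at most $2pR^2\operatorname{tr}h(M(t))$.

Each ordered eigenvalue of $M(t)$ is at least $e^{-tR}$ times the corresponding one of $M$. Therefore

$$\operatorname{tr}h(M(t))\leqslant e^{ptR}\operatorname{tr}h(M)\leqslant3\operatorname{tr}h(M),\qquad0\leqslant t\leqslant\eta$$

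Taylor's formula and the identity $3\eta pR^2=\varepsilon/8$ give the assertion. □

*Proof of Theorem 4.1*
The mean (8) lies between the corresponding harmonic and arithmetic means. So $I\preceq B_k\preceq\Lambda I$ for all $k$, and consequently $M_k^\pm\succeq\Lambda^{-1}I$.

Write $F_k^\pm=F(M_k^\pm)$. Since $M_0^+\succeq I$, relations (5) and (12) give

$$F_0^+\leqslant n\alpha^p/p\leqslant1/(4p),\qquad F_0^-\leqslant nR \tag{13}$$

Consider an iteration at which $M_k\preceq\beta I$, so that (6) applies. Define

$$P^-=B_k^{-1/2}P_kB_k^{-1/2},\qquad P^+=(P^-)^{-1},\qquad Z^\pm=\log P^\pm$$

Then

$$\|Z^\pm\|\leqslant R-1,\qquad Z^\pm\preceq P^\pm-I \tag{14}$$

By (8), the matrix $M_{k+1}^\pm$ has the same eigenvalues as $e^{-\eta Z^\pm/2}M_k^\pm e^{-\eta Z^\pm/2}$.

Apply the first inequality of • to the minus pairs and the second to the plus pairs. In both cases we obtain

$$\mathbf v^{\mathrm T}P^\pm\mathbf v\leqslant\mathbf v^{\mathrm T}M_k^\pm\mathbf v$$

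for each sample vector $\mathbf v=\chi_\pm(M_k)\boldsymbol\zeta$. By (14) and (6), it follows that $\mathbf v^{\mathrm T}(Z^\pm+\varepsilon I)\mathbf v\leqslant\tau\|\boldsymbol\zeta\|^2$. Summing and using (7),

$$\sum_i(\mathbf v_i^\pm)^{\mathrm T}(Z^\pm+\varepsilon I)\mathbf v_i^\pm\leqslant2n\tau \tag{15}$$

For $P'\in\mathscr N$, define $Z^\pm(P')$ in the same way, with $P'$ in place of $P_k$. The sets

$$\mathscr Z^\pm=\{Z^\pm(P')+\tfrac34\varepsilon I:\ P'\in\mathscr N\}$$

are determined before the samples are drawn. Hence (10) holds for both signs at all $K$ iterations, except with probability $2Ke^{-u}=\delta$. Assume that it does.

Choose $P'$ satisfying (3) for $P=P_k$. Operator monotonicity of the logarithm gives

$$Z^\pm+\tfrac12\varepsilon I\preceq Z^\pm(P')+\tfrac34\varepsilon I\preceq Z^\pm+\varepsilon I$$

Together with (10) and (15), this yields

$$\operatorname{tr}\big(\chi_\pm(M_k)^2(Z^\pm+\tfrac14\varepsilon I)\big)\leqslant2n\tau$$

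By (6), replacing $\chi_\pm(M_k)^2$ with $h(M_k^\pm)$ changes the left side by at most $nR\tau$. Thus

$$\operatorname{tr}(Z^\pm h(M_k^\pm))\leqslant-\frac\varepsilon4\operatorname{tr}h(M_k^\pm)+3nR\tau$$

Lemma 4.3 and (12) now give

$$F_{k+1}^\pm\leqslant\Big(1-\frac{\eta\varepsilon}{16R}\Big)F_k^\pm+3\eta nR\tau$$

By the definition of $\tau$, this is

$$F_{k+1}^\pm-\frac1{4p}\leqslant\Big(1-\frac{\eta\varepsilon}{16R}\Big)\Big(F_k^\pm-\frac1{4p}\Big) \tag{16}$$

Induction with (11), (13) and (16) shows that $F_k^+\leqslant1/(4p)$ and $M_k\preceq\beta I$ for every $k$. So (16) holds throughout. By the choice of $K$, we get $F_K^-\leqslant1/(2p)$, which proves (9).

For the cost, note that $K=O(\varepsilon^{-3}\ell^5)$ and $m=O(\varepsilon^{-1}\ell^2\sqrt q)$, and that the filters have degree $O(\varepsilon^{-1}\ell^2\sqrt\kappa)$. The number of products is of the order of the product of these three quantities.

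Finally, every function of a symmetric matrix is a polynomial in that matrix. Hence (8) never leaves an algebra containing $I$ and $\mathscr F$. □

## 5. LOW-COMPLEXITY PRECONDITIONERS AND MINIMIZATION

The matrix $B_K$ is determined by $K$ members of $\mathscr F$, but it need not be cheap to apply. There are two remedies. One gives up some quality, and the other uses more products.

**Corollary 5.1**
Assume (1) and (2).

(i) If (9) holds, one finds, without further products, a single $P\in\mathscr F$ with $\operatorname{cond}(P,A)\leqslant(1-\varepsilon)^{-8}\kappa^3$.

(ii) If $|\mathscr F|\leqslant e^q$, then $\sqrt q\,(\kappa\ell/\varepsilon)^{O(1)}$ products give, with probability at least $1-2\delta$, a matrix $B$ with

$$\operatorname{cond}(B,A)\leqslant(1-\varepsilon)^{-5}\kappa,\qquad B^{-1}=\sum_kw_kP_k^{-1}$$

Here $w_k>0$, $P_k\in\mathscr F$, and the sum has $(\kappa\ell/\varepsilon)^{O(1)}$ terms. The same is true with $B=\sum_kw_kP_k$.

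*Proof*
By (1) and (9), the matrix $P=P_*$ satisfies

$$\beta^{-1}B_K\preceq P\preceq\beta B_K \tag{17}$$

Any $P$ satisfying (17) has $\operatorname{cond}(P,A)\leqslant\beta^3/\alpha$. This proves (i).

For (ii), discard the members of $\mathscr F$ which violate (17). Apply the congruence $X\mapsto\beta B_K^{-1/2}XB_K^{-1/2}$ to $A$ and to the remaining members. Then (1) and (2) hold with $\Lambda=\beta^2$. Run Algorithm 1 again, with $R=1+\Lambda$ and with (8) replaced by

$$B_{k+1}^{-1}=(1-\eta)B_k^{-1}+\eta P_k^{-1}\qquad\text{or}\qquad B_{k+1}=(1-\eta)B_k+\eta P_k$$

In the proof of Theorem 4.1, now set $Z^-=-Z^+=\eta^{-1}\log\varphi(P^-)$, where $\varphi(t)$ is $(1-\eta+\eta/t)^{-1}$ or $1-\eta+\eta t$, respectively. In both cases

$$1-1/t\leqslant\eta^{-1}\log\varphi(t)\leqslant t-1$$

so (14) remains true. As the family is finite, we can take $P'=P_k$. The rest of the proof is unchanged and gives (9).

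Since $(1-\eta)^K\Lambda\leqslant\varepsilon$, dropping the term containing $B_0$ costs at most a factor $(1-\varepsilon)^{-1}$. Undoing the congruence gives the required sum. □

Part (ii) applies to an infinite family by passing to a net, with $\kappa$ replaced by $e^{\varepsilon/2}\kappa$ after rescaling. So, for fixed $\kappa$, a near-optimal preconditioner relative to $\mathscr F_g$ can be learned from $\widetilde O(\sqrt g)$ products and then applied in $\widetilde O(g)$ operations.

**Corollary 5.2**
Let $f\in C^2(\mathbb R^n)$, and suppose that some unknown $P_*\in\mathscr F_g$ satisfies

$$P_*\preceq\nabla^2f(\mathbf x)\preceq\kappa P_*\qquad\forall\mathbf x$$

Let $0<\theta<1$. Then $\widetilde O(\sqrt{\kappa g})$ Hessian–vector products at $\mathbf x_0$ and $O(\kappa^{3/2}\log(2/\theta))$ gradients give, with probability at least $1-\delta$, a point $\mathbf x$ with

$$f(\mathbf x)-\min f\leqslant\theta\,(f(\mathbf x_0)-\min f) \tag{18}$$

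If $f$ is quadratic, $\kappa^{3/2}$ can be replaced by $\sqrt\kappa$.

*Proof*
Apply Theorem 4.1 to $A=\nabla^2f(\mathbf x_0)$, with $\varepsilon=1/10$. By (17),

$$\beta^{-1}B_K\preceq\nabla^2f(\mathbf x)\preceq\kappa\beta B_K$$

So $f$ has condition number $\kappa'=O(\kappa^3)$ in the norm defined by $B_K$. For a quadratic, (9) gives $\kappa'=O(\kappa)$. Nesterov's method [21, Section 2.2] attains (18) in $O(\sqrt{\kappa'}\log(2/\theta))$ steps. □

## 6. LOWER BOUNDS

The first theorem shows that the product $\sqrt\kappa\cdot\sqrt q$ in Theorem 4.1 is necessary. The second places no restriction on how a method uses its information.

**Theorem 6.1**
For every $\Gamma\geqslant1$ there is $c_\Gamma>0$ with the following property. For all sufficiently large $\kappa$ and $q$, there exist $n,\Lambda\leqslant2(\kappa+q)$, an algebra $\mathscr A$ containing $I$, and a family $\mathscr F\subset\mathscr A$ satisfying (2) with $|\mathscr F|\leqslant e^q$. Suppose that a method, for every $A$ satisfying (1), returns with probability at least $2/3$ a p.d. $B\in\mathscr A$ with $\operatorname{cond}(B,A)\leqslant\Gamma\kappa$. Then its cost is at least $c_\Gamma\sqrt{\kappa q}$.

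**Theorem 6.2**
There are absolute constants $C,c,\theta>0$ with the following property. Let $n,\kappa\geqslant C$, $n\leqslant g\leqslant n^2$, $\Lambda=n^2$ and $\mathscr F=\mathscr F_g$. Suppose that a method, for every $A$ satisfying (1), attains (18) with probability at least $2/3$ for

$$f(\mathbf x)=\tfrac12\mathbf x^{\mathrm T}A\mathbf x-\mathbf e_1^{\mathrm T}\mathbf x,\qquad\mathbf x_0=\mathbf 0$$

Then its cost is at least $c\min\{n,\kappa^{1/4}\sqrt g\}$.

For such $f$, a value, a gradient or a Hessian–vector product can be computed from one product with $A$. So Theorem 6.2 applies to the setting of Corollary 5.2.

Let $\mathscr W_a(N)$ denote the law of $XX^{\mathrm T}$, where $X$ is an $N\times(N+a)$ standard Gaussian matrix. We use the following facts about $W\sim\mathscr W_a(N)$ [22, Section 3.2].

The law is invariant under orthogonal similarity. The first column of $W$ is $(w,\sqrt w\,\boldsymbol\xi)$, where $w\sim\chi^2_{N+a}$ and $\boldsymbol\xi$ is standard Gaussian. The Schur complement of $w$ has law $\mathscr W_a(N-1)$, and these three objects are independent. If $Q$ has $b$ orthonormal rows, then $(QW^{-1}Q^{\mathrm T})^{-1}\sim\mathscr W_a(b)$. For $a\geqslant2$, $\mathbb EW^{-1}=I/(a-1)$.

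There are also absolute constants $C_0\geqslant1$ and $a_0\geqslant2$, with $a_0$ an integer, such that each of the following holds with probability at least $0.99$ when $N\geqslant a_0$.

(a) If $0\leqslant a\leqslant N$, the spectrum of $W$ lies in $[(a+1)^2/(C_0N),\,C_0N]$.

(b) If $a_0\leqslant a\leqslant N$, then $\lambda_{\min}(W)\leqslant C_0a^2/N$.

(c) If $a=0$ and $a_0\leqslant j\leqslant N/2$, at most $j$ eigenvalues of $W$ are below $j^2/(C_0N)$.

For (a), see Reference [23]. Statements (b) and (c) follow from Szarek's theorem [24]: for $j\leqslant N/2$, the $(j+1)$th smallest eigenvalue under $\mathscr W_0(N)$ is of order $j^2/N$, except with probability $Ce^{-cj^2}$. To obtain (b), apply it in order $N+a$ and use interlacing.

The next lemma shows that $N/2$ products leave a small block of $W^{-1}$ largely undetermined.

**Lemma 6.3**
Let $W\sim\mathscr W_a(N)$, where $0\leqslant a\leqslant b$, $b\geqslant1$ and $N\geqslant20b$, and let $E=[I_b\ \ O]$. Suppose that a deterministic method multiplies $W$ by $t\leqslant N/2$ adaptively chosen independent vectors, the columns of $V$. Then

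$$E\big(W^{-1}-V(V^{\mathrm T}WV)^{-1}V^{\mathrm T}\big)E^{\mathrm T}=Y^{1/2}S^{-1}Y^{1/2} \tag{19}$$

Here $Y$ is p.d. and determined by the answers, $S\sim\mathscr W_a(b)$ is independent of the answers, and

$$\mathbb E\,(\det Y)^{-1}\leqslant e^{12b} \tag{20}$$

*Proof*
After $j$ products we maintain a known $N\times(N-j)$ matrix $L_j$, whose columns span the $W$-orthogonal complement of the queries. We also maintain that $W_j=L_j^{\mathrm T}WL_j$ has law $\mathscr W_a(N-j)$ and is independent of the answers. Initially $L_0=I$.

Multiply $L_j$ on the right by a known orthogonal matrix so that the next query, modulo the earlier ones, is a multiple of $L_j\mathbf e_1$. The answer then carries exactly the information $W_j\mathbf e_1=(w,\sqrt w\,\boldsymbol\xi)$. Set

$$L_{j+1}=L_j\begin{bmatrix}-\boldsymbol\xi^{\mathrm T}/\sqrt w\\ I\end{bmatrix}$$

Then $W_{j+1}$ is the Schur complement of $w$, and the induction continues.

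The left side of (19) equals $EL_tW_t^{-1}L_t^{\mathrm T}E^{\mathrm T}$. Put $Y_j=EL_jL_j^{\mathrm T}E^{\mathrm T}$ and $Y=Y_t$. The rows of $Y^{-1/2}EL_t$ are orthonormal, which gives (19), provided that $Y$ is non-singular.

We have $Y_0=I$. Suppose that $Y_j$ is non-singular. Choose an orthonormal basis of the row space of $EL_j$ of the form

$$(\cos\vartheta,\ \sin\vartheta\,\mathbf u_1^{\mathrm T}),\quad(0,\mathbf u_2^{\mathrm T}),\ \dots,\ (0,\mathbf u_b^{\mathrm T})$$

with $\mathbf u_1,\dots,\mathbf u_b$ orthonormal. Computing Gram determinants gives

$$\frac{\det Y_{j+1}}{\det Y_j}=\Big\|\sin\vartheta\,\mathbf u_1-\frac{\cos\vartheta}{\sqrt w}\,\boldsymbol\xi'\Big\|^2 \tag{21}$$

Here $\boldsymbol\xi'$ is the projection of $\boldsymbol\xi$ orthogonal to $\mathbf u_2,\dots,\mathbf u_b$. It is standard Gaussian in dimension $d=N-j-b>4$. In particular, (21) is positive almost surely.

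For fixed $\mathbf z$ in that space, $\|\mathbf z+\boldsymbol\xi'\|^2$ has law $\chi^2_{d+2\nu}$, where $\nu$ is Poisson with mean $\|\mathbf z\|^2/2$. Therefore

$$(d-4+\|\mathbf z\|^2)\,\mathbb E\|\mathbf z+\boldsymbol\xi'\|^{-2}=\mathbb E\frac{d-4}{d-2+2\nu}+\mathbb E\frac{2\nu}{d-4+2\nu}\leqslant1$$

So, given $w$ and the earlier answers, the reciprocal of (21) has expectation at most

$$\Big(\sin^2\vartheta+\frac{d-4}w\cos^2\vartheta\Big)^{-1}\leqslant\sin^2\vartheta+\frac w{d-4}\cos^2\vartheta$$

Averaging over $w$ bounds this by

$$\frac{N-j+a}{N-j-b-4}\leqslant1+\frac{24b}N$$

Iterating for $t\leqslant N/2$ steps proves (20). □

In the two proofs below we fix the random choices of the method. We may assume that its queries to $W$ are independent, since dependent queries can be answered from the earlier ones.

*Proof of Theorem 6.1*
Take integers $r\geqslant1$, $a\geqslant a_0$ and $T\geqslant20r$. Set $b=ra$, $N=Ta$, $n=N+b^2$ and

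$$\mathscr A=\{D\oplus\rho I_{N-b}\oplus(D\otimes I_b):\ D\in\mathbb R^{b\times b},\ \rho\in\mathbb R\}$$

Let $W\sim\mathscr W_a(N)$ and $\boldsymbol\omega=b^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$, and define

$$A=W\oplus a(I+T^2\boldsymbol\omega\boldsymbol\omega^{\mathrm T})$$

A product with $A$ needs only one product with $W$. Note that

$$\boldsymbol\omega^{\mathrm T}(D^{-1}\otimes I_b)\boldsymbol\omega=\operatorname{tr}(D^{-1})/b \tag{22}$$

*The family.* Choose at most $(3C_0r)^{b^2}$ matrices in $\{H:0\preceq H\preceq C_0rI\}$ which approximate that set to within 1 in the spectral norm. For each such $H$, put in $\mathscr F$ the element $P$ of $\mathscr A$ with

$$D=\frac a2(H+I)^{-1},\qquad\rho=\frac a{2C_0T}$$

Its eigenvalues lie in $[\rho,a/2]$. After dividing $A$ and $\mathscr F$ by $\rho$, condition (2) holds with $\Lambda=C_0T$. We omit this scaling.

*Condition (1).* Let $J=EW^{-1}E^{\mathrm T}$, so that $J^{-1}\sim\mathscr W_a(b)$. By (a) and Markov's inequality, with probability at least $0.97$,

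$$2\rho I\preceq W\preceq C_0NI,\qquad\|aJ\|\leqslant C_0r,\qquad\operatorname{tr}(aJ)\leqslant200b$$

Choose $H$ with $\|H-aJ\|\leqslant1$. Then $D^{-1}\succeq2J$. A p.d. matrix with two diagonal blocks is at most twice its block diagonal part, so

$$W^{-1}\preceq(D\oplus\rho I)^{-1}$$

Since also $D\preceq aI$, we obtain $P\preceq A$.

In the other direction, the eigenvalues of $P^{-1}A$ are at most $C_0N/\rho=2C_0^2T^2$ on the first $N$ coordinates. By (22), on the remaining coordinates they are at most

$$a/\rho+aT^2\operatorname{tr}(D^{-1})/b\leqslant2C_0T+404T^2$$

Thus $A\preceq C_1T^2P$, where $C_1=2C_0^2+404$ does not depend on $r$.

*Failure of short computations.* Suppose that a method makes at most $N/2$ products and returns a p.d. $B\in\mathscr A$. Now let $D$ denote the first block of $B$. By (22),

$$\lambda_{\max}(B^{-1}A)\geqslant aT^2\operatorname{tr}(D^{-1})/b\geqslant aT^2(\det D)^{-1/b} \tag{23}$$

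Lemma 6.3 gives $J\succeq Y^{1/2}S^{-1}Y^{1/2}$. Let $\mathbf v$ be a unit eigenvector for $\lambda_{\min}(S)$, and put $Q=Y^{1/2}DY^{1/2}$. Then

$$\frac1{\lambda_{\min}(B^{-1}A)}\geqslant\lambda_{\max}(D^{1/2}JD^{1/2})\geqslant\frac{\mathbf v^{\mathrm T}Q\mathbf v}{\lambda_{\min}(S)} \tag{24}$$

Given the answers, $Q$ is fixed, and $\mathbf v$ is distributed, up to sign, as $\boldsymbol\xi/\|\boldsymbol\xi\|$ for a standard Gaussian $\boldsymbol\xi$. The Laplace transform of $\boldsymbol\xi^{\mathrm T}Q\boldsymbol\xi/\operatorname{tr}Q$ at $s>0$ is at most $(1+2s)^{-1/2}$. Taking $s=1/(2\gamma)$ gives

$$\mathbb P(\boldsymbol\xi^{\mathrm T}Q\boldsymbol\xi\leqslant\gamma\operatorname{tr}Q)\leqslant\sqrt{e\gamma}$$

Also, $\mathbb E\|\boldsymbol\xi\|^2=b$. Hence, with probability at least $0.99$,

$$\mathbf v^{\mathrm T}Q\mathbf v\geqslant c\operatorname{tr}Q/b\geqslant c(\det Y\det D)^{1/b}$$

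By (20) and (b), each of the bounds

$$(\det Y)^{1/b}\geqslant e^{-12}/100,\qquad\lambda_{\min}(S)\leqslant C_0a/r$$

holds with probability at least $0.99$. Multiplying (23) and (24), we conclude that

$$\operatorname{cond}(B,A)\geqslant c_2rT^2$$

except with probability $0.03$, where $c_2>0$ is absolute.

Now choose $r>4\Gamma C_1/c_2$ and $T=\lfloor\sqrt{\kappa/C_1}\rfloor$. Let $a$ be the largest integer with $(ra)^2\log(3C_0r)\leqslant q$. For large $\kappa$ and $q$, all the requirements on the parameters hold, and

$$C_1T^2\leqslant\kappa\leqslant4C_1T^2$$

A method with at most $N/2$ products therefore succeeds with probability at most $0.03$. The method in the statement succeeds with probability at least $0.97\cdot2/3$. So its cost exceeds $N/2=Ta/2\geqslant c_\Gamma\sqrt{\kappa q}$. □

*Proof of Theorem 6.2*
Set

$$N=\big\lfloor c\min\{n,\kappa^{1/4}\sqrt g\}\big\rfloor,\qquad j=\lceil C_0N/\sqrt\kappa\rceil+a_0$$

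For small $c$ we have $jN\leqslant g$. For large $n$ and $\kappa$ we also have $N\geqslant20$ and $j\leqslant N/2$. Let $W\sim\mathscr W_0(N)$ and

$$A=C_0NW\oplus j^2I_{n-N}$$

By (a) and (c), with probability at least $0.98$, the spectrum of $A$ lies in $[1,C_0^2N^2]$ and at most $j$ eigenvalues are below $j^2$. Obtain $P$ from $A$ by replacing every eigenvalue above $j^2$ with $j^2$. Then

$$I\preceq P\preceq n^2I,\qquad P\preceq A\preceq\kappa P$$

The eigenvectors for the eigenvalues below $j^2$ are supported on the first $N$ coordinates. Their Givens QR factorization diagonalizes $P$ with at most $jN\leqslant g$ rotations. Thus $P\in\mathscr F_g$.

Suppose that a method makes at most $N/2-1$ products. Treat the first $N$ coordinates of its output as one more query to $W$. By Lemma 6.3 with $a=0$ and $b=1$,

$$\frac{f(\mathbf x)-\min f}{f(\mathbf 0)-\min f}\geqslant\frac{\min_{\mathbf z\in\operatorname{range}V}\|\mathbf z-W^{-1}\mathbf e_1\|_W^2}{\mathbf e_1^{\mathrm T}W^{-1}\mathbf e_1}=\frac Y{SJ}$$

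where $J=\mathbf e_1^{\mathrm T}W^{-1}\mathbf e_1$. Both $S$ and $1/J$ have law $\chi_1^2$, and $\mathbb EY^{-1}\leqslant e^{12}$. So the ratio exceeds an absolute constant $\theta$ with probability at least $0.97$. This contradicts a success probability of at least $0.98\cdot2/3$. □

For fixed large $\kappa$, Corollary 5.2 and Theorem 6.2 determine the cost of not knowing the fast algebra, up to logarithms. For growing $\kappa$, Theorems 4.1 and 6.1 determine it for preconditioners which stay in the generated algebra. For unrestricted methods, the exponent of $\kappa$ multiplying $\sqrt g$ lies between $1/4$ and $1/2$, and we have not determined it.
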